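# How much amacrine feedback can a rectified retina model bear before its response stops being unique?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kartsaki, Hilgen, Sernagor and Cessac computed the receptive fields of a bipolar–amacrine–ganglion network with synaptic rectification neglected. Their linear network is stable at every loop gain $K$, so the stimulus always determines the response. We ask up to which gain this survives rectification, for reciprocal nonnegative connectivity and stimuli of unrestricted contrast.

In the limit of slow amacrine cells, the critical gain is exactly 16 in two settings. Below 16 the response is unique for every stimulus if the connectivity matrix is positive semidefinite, and for every connectivity if the stimulus is a sufficiently fast periodic flicker. Above 16 both statements fail, provided that isolated amacrine cells rest below their synaptic threshold. On the square lattice, one flicker then has exponentially many stable responses, even where every linear piece of the dynamics has only real negative eigenvalues.

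We also find the exact critical gain of a single bipolar–amacrine pair. For arbitrary stimuli and any ratio $r\ge1$ of amacrine to bipolar time constants, the critical gain lies between 4 and 41 on the square lattice. On the chain it grows linearly in $r$.

## 1 Introduction

Bipolar cells (BCs) excite amacrine cells (ACs), which inhibit them in return. Both drive the retinal ganglion cells (RGCs). Building on Souihel and Cessac (2021), Kartsaki et al. (2024) obtained an explicit receptive field (RF) for this circuit and classified its shapes on a two-parameter "RFs map". They assume that no synapse is rectified and leave the rectified dynamics for later study. Cessac (2022) treats rectification by splitting phase space into linear domains, which leads to a stimulus-dependent RF.

Any such extension, whether a convolution, a Volterra series or a stimulus-dependent kernel, requires the past stimulus to determine the present voltages. This is the echo state property of Jaeger (2001). The gain at which it fails therefore limits every possible improvement of the RF formula.

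For constant inputs, reciprocal excitation and inhibition give a globally attracting equilibrium at any gain, by diagonal stability (Forti and Tesi, 1995). For time-dependent inputs, contraction theory gives sufficient conditions. The singular value condition of Kozachkov et al. (2022) corresponds here to $K<1$. They also show that a pair with equal time constants has no constant contraction metric when $K\ge4$. Gokhale et al. (2026) give matrix inequalities that can be tested on a given network. The failure of such a certificate does not, however, produce a second response.

Multiple responses and optimal uniqueness conditions are classical for forced oscillators with a nonlinear restoring force (Lazer and McKenna, 1990; Alonso and Ortega, 1995). In our setting this corresponds to rectifying only one of the two layers.

Here both layers are rectified and the network has arbitrary size. Our main results are two size-independent uniqueness theorems with the constant 16, and a construction that matches both. The construction uses the nearest neighbour square lattice of Kartsaki et al. We also show that the chain, on which they fitted their data, behaves quite differently.

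## 2 Methods

### 2.1 Structure and voltage dynamics

Let $\Gamma$ be a nonzero matrix with nonnegative entries, whose rows are indexed by BCs and columns by ACs. Write $(\cdot)^+$ for the entrywise positive part. The model is

$$
\begin{aligned}
\dot V_B&=-V_B/\tau_B-w^-\Gamma\,(V_A-\theta_A)^++F(t),\\
\dot V_A&=-V_A/\tau_A+w^+\Gamma^{\mathsf T}(V_B-\theta_B)^++\zeta_A .
\end{aligned}
$$

Here $w^\pm>0$, and $\zeta_A$ is the polarisation of ACs by the drug CNO. RGCs are leaky integrators of the two rectified outputs, pooled through a common Gaussian matrix. They send no feedback.

The *chain* and the *square lattice* have one BC and one AC per site. In both, $\Gamma$ is the nearest neighbour adjacency matrix of a box of side $L$, with null boundary conditions.

### 2.2 Visual input

The input $F$ comes from the stimulus through the outer retinal kernel of Kartsaki et al., taken without its constant offset $b_0$. We allow signed contrast of any amplitude.

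Every smooth periodic $F$ then arises from a periodic stimulus. Indeed, the temporal kernel is a multiple of the Green function of $(1+\tau_{RF}\partial_t)^3$, and distinct translates of the spatial kernel are linearly independent. We therefore work directly with inputs, always assumed bounded and measurable.

### 2.3 Parameters reduction

Measure time in units of $\tau_A$, and put $x=V_B-\theta_B$ and $y=w^-\tau_B(V_A-\theta_A)$. Then

$$
r^{-1}\dot x=-x-\Gamma y^++f(t),\qquad \dot y=-y+k\Gamma^{\mathsf T}x^+-\eta\mathbf 1, \tag{1}
$$

where

$$
r=\tau_A/\tau_B,\qquad k=w^+w^-\tau_A\tau_B,\qquad \eta=w^-\tau_B(\theta_A-\tau_A\zeta_A).
$$

We assume $r\ge1$ throughout. The condition $\eta>0$ says that an isolated AC rests below its threshold.

The **loop gain** is $K=k\kappa^2$, where $\kappa$ bounds the Euclidean operator norm of $\Gamma$. We take $\kappa=2$ on the chain, $\kappa=4$ on the square lattice, and $\kappa=\|\Gamma\|$ otherwise.

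In any linear domain of (1), each eigenvalue is $-1$, $-r$, or a root of $(1+\lambda)(1+\lambda/r)+k\sigma^2$, where $\sigma$ is a singular value of a submatrix of $\Gamma$. Every linear piece is therefore stable. All these eigenvalues are real if

$$
K\le K_{\rm re}(r):=\frac{(r-1)^2}{4r}.
$$

For large lattices, this is the lowest line of the "skeleton" of the RFs map.

### 2.4 Responses

A **response** is a solution of (1) that is bounded on all of $\mathbb R$. This is the nonlinear counterpart of integrating the stimulus from $t=-\infty$. Responses always exist, and if a periodic input has only one, it attracts every solution (Section 5.1). *Stable* means locally exponentially stable.

The **critical gain** of a class of connectivities, at given $r$, is the infimum of the gains at which some member has two responses, for some $\eta$ and some input.

## 3 Results

The statements are collected here and proved in the supplementary section.

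### 3.1 Below gain 16, two classes of responses are unique

**Theorem 1.** *For any $\eta$, the response is unique in each of the following cases.*

*(a) $\Gamma$ is symmetric positive semidefinite, the input is arbitrary, and*
$$\frac K{16}+\frac{K(K+1)}r<1.$$

*(b) $\Gamma$ is arbitrary, $K<16$, and the input has period $T$ with*
$$T+1/r\le c_0(16-K),$$
*where $c_0>0$ is an absolute constant.*

*(c) $\Gamma$ and the input are arbitrary, and either $K<4$ or $K/8+K(K+1)/r<1$.*

Part (a) covers Gaussian and exponential connectivity profiles, for any placement of the sites. Part (c) is an elementary estimate, included for comparison. Its constants are those of the secant condition for cyclic feedback (see Sontag, 2006).

### 3.2 Above gain 16, one flicker has exponentially many responses

**Theorem 2.** *Let $\eta>0$, $r\ge22$, $T=2\sqrt{3/r}$, and*
$$
K>K_1(r):=\frac{16}{(1-\sqrt{3/r})^2}.
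$$

*(a) For the positive definite matrix $\Gamma=\begin{pmatrix}3&1\\1&3\end{pmatrix}$, some smooth $T$-periodic input has two stable $T$-periodic responses.*

*(b) There is $\ell=\ell(r,K)$ such that, on the square lattice of any side $L\ge\ell+4$, some smooth $T$-periodic input has at least $2^m$ stable $T$-periodic responses, where $m=\lfloor (L-1)/(\ell+3)\rfloor^2$.*

*These responses give pairwise different RGC voltages.*

Since $K_1(r)\to16$ and $T\to0$ as $r\to\infty$, **the constant 16 cannot be raised in either Theorem 1(a) or Theorem 1(b).**

For $r\ge100$ we have $K_1(r)<K_{\rm re}(r)$. For example, $r=100$ and $K=24$ give exponentially many responses, although every linear piece has a real negative spectrum.

Informally, the mechanism is the following. Divide the lattice into bars of width two and colour them alternately. The flicker activates the BCs of one colour together with the ACs of the other, and then reverses. An active BC excites three ACs of its own colour and one of the other, but only the last can inhibit it. Averaged over a period, the difference between the colours receives positive feedback $k(3-1)/2=k$. This overcomes the unit leak when $K=16k>16$.

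### 3.3 A single pair has an explicit critical curve

Let $K_0(r)$ be the unique solution $K>K_{\rm re}(r)$ of

$$
\ln(1+K)=\frac{r+1}{r-1}\ln r+2z\arctan z,\qquad z=\frac{r+1}{\sqrt{4rK-(r-1)^2}}. \tag{2}
$$

At $r=1$ the first term on the right is read as 2. Numerically, $K_0(1)\approx8.31$, and $K_0(r)/r$ tends to about $1.47$.

**Theorem 3.** *For one BC and one AC, every input has a unique response if $K<K_0(r)$. If $K>K_0(r)$ and $\eta>0$, some smooth periodic input has two stable periodic responses.*

*Under the latter two conditions, every sufficiently large chain or square lattice with $N$ sites has a smooth periodic input with at least $2^{cN}$ stable periodic responses, where $c=c(r,K)>0$.*

### 3.4 The chain tolerates much more feedback than the plane

**Theorem 4.** *Suppose $K\le2K_{\rm re}(r)$. Every input has a unique response (a) on the chain, for any $\eta$, and (b) for any $\Gamma$, if $\eta\le0$.*

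Part (b) is a classical type of estimate (compare Alonso and Ortega, 1995). It shows that the hypothesis $\eta>0$ cannot be dropped from Theorem 2.

The function $K_0$ increases, $K_1$ decreases, and both are below 41 at $r=22$. Together, the four theorems give the following bounds for arbitrary stimuli.

| Connectivity | Critical gain |
|---|---|
| Single pair | $K_0(r)$ |
| Positive semidefinite | $16+O(r^{-1/2})$ as $r\to\infty$ |
| Chain | between $(r-1)^2/(2r)$ and $K_0(r)$ |
| Square lattice, any $r\ge1$ | between 4 and 41 |
| Square lattice, $r\to\infty$ | between $8-o(1)$ and $16+o(1)$ |

## 4 Discussion

**The RFs map.** The spectra of the linear pieces do not suffice to guarantee a unique rectified response. In the map coordinates $r$ and $s=w^-/w^+$, with the reference values $w^+=8.5$ Hz and $\tau_B=30$ ms, the square lattice has $K\approx1.04\,rs$. Suppose that $\eta>0$ and $rs\ge40$. On a large lattice, no formula in the stimulus alone can then give the response to every stimulus.

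**The sign of the polarisation.** Kartsaki et al. set $\theta_A=0$ and used excitatory CNO, so that $\eta\le0$. Theorem 4(b) covers that setting throughout the real-spectrum region. Any positive AC threshold in control conditions, or any inhibitory CNO at zero threshold, gives $\eta>0$. We make no claim about the recorded cells. Period doubling under flicker has been observed in the retina (Crevier and Meister, 1998), but we do not claim that it has the mechanism described here.

**The stimuli.** Our examples contain brief pulses, and their responses may lie close together. We do not estimate the contrast they require or their robustness to noise.

**What remains open.** For the square lattice with *arbitrary* stimuli, a factor of two remains between our bounds as $r\to\infty$. Its adjacency matrix is indefinite, so Theorem 1(a) does not apply. We do not know whether a slow or aperiodic stimulus can break uniqueness there at a fixed gain below 16 for arbitrarily large $r$.

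# Supplementary

## 5 Derivation of the results

### 5.1 Differences of responses

Let $\Delta$ bound the row and column sums of $\Gamma$. For $F_0\ge\sup_{i,t}|f_i(t)|$, put $F_1=k\Delta F_0+|\eta|$. The box

$$-F_0-\Delta F_1\le x_i\le F_0,\qquad |y_j|\le F_1$$

is forward invariant, and these boxes exhaust phase space.

Limits of solutions started at times tending to $-\infty$ give a response. For a periodic input, Brouwer's theorem gives a periodic response. Limits of shifts of any solution by whole periods are also responses, so a unique response attracts every solution.

The difference $(u,v)$ of two solutions satisfies

$$
r^{-1}\dot u=-u-\Gamma A(t)v,\qquad \dot v=-v+k\Gamma^{\mathsf T}B(t)u. \tag{3}
$$

Here $A=\operatorname{diag}(\alpha_j)$ and $B=\operatorname{diag}(\beta_i)$ contain the chord slopes of the rectifiers. We call any such measurable coefficients with values in $[0,1]$ *gates*.

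If $(u,v)$ is bounded on $\mathbb R$, then $u=-\Gamma p$, where

$$
p(t)=\int_0^\infty re^{-r\sigma}(Av)(t-\sigma)\,d\sigma,\qquad \dot v=-v-kMp,\qquad M=\Gamma^{\mathsf T}B\Gamma. \tag{4}
$$

To prove uniqueness it suffices to show that $m:=\sup_t\|v(t)\|$ is zero.

In Sections 5.2 and 5.3 we rescale so that $\kappa=1$. Then $k=K$, $0\preceq M\preceq I$, $\|p\|\le m$ and $\|\dot v\|\le(K+1)m$. Hence

$$
\|p(t)-\tilde A(t)v(t)\|\le\frac{(K+1)m}r,\qquad \tilde A(t)=\int_0^\infty re^{-r\sigma}A(t-\sigma)\,d\sigma, \tag{5}
$$

and $\tilde A$ is again a gate.

We will repeatedly use the following consequence of nonnegativity:

$$
|\omega_{ij}|\le1\ \text{ for all }i,j\quad\Longrightarrow\quad\|(\omega_{ij}\Gamma_{ij})\|\le\|\Gamma\|. \tag{6}
$$

### 5.2 Arbitrary inputs: Theorem 1(a) and (c)

**Lemma 1.** *Let $\Gamma$ be nonnegative, symmetric and positive semidefinite, with $\|\Gamma\|\le1$. For all gates $A,B$ and all $v$,*
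$$-\langle Bv,\Gamma Av\rangle\le\tfrac14\langle v,(I-\Gamma)v\rangle.$$

*Proof.* Set $\omega_{ij}=2(1-\beta_i\alpha_j)(1-\beta_j\alpha_i)-1\in[-1,1]$. By (6),

$$
\|v\|^2\ge\sum_{i,j}\omega_{ij}\Gamma_{ij}v_iv_j
=\langle v,\Gamma v\rangle-4\langle Bv,\Gamma Av\rangle+2\langle ABv,\Gamma ABv\rangle .
$$

The last term is nonnegative. ∎

**Proof of (a).** Let $\xi$ be the bounded solution of $\dot\xi=-\xi+KBu$, so that $v=\Gamma\xi$. Put $W=\langle\xi,\Gamma\xi\rangle\ge\|v\|^2$. Since $\sigma(1-\sigma)\le1/4$ on $[0,1]$,

$$\langle v,(I-\Gamma)v\rangle=\langle\xi,\Gamma^2(I-\Gamma)\xi\rangle\le W/4.$$

Lemma 1 and (5) now give

$$
\tfrac12\dot W=-W-K\langle Bv,\Gamma p\rangle\le-\Big(1-\frac K{16}\Big)W+\frac{K(K+1)}r\,m^2 .
$$

Because $W$ is bounded on $\mathbb R$, it follows that $(1-K/16)\sup W\le K(K+1)m^2/r$. As $m^2\le\sup W$, the hypothesis forces $m=0$. ∎

**Proof of (c).** By (6), $\|B\Gamma-\Gamma A\|\le1$. Therefore

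$$
\tfrac12\tfrac{d}{dt}\big(Kr^{-1}\|u\|^2+\|v\|^2\big)\le-K\|u\|^2-\|v\|^2+K\|u\|\|v\|.
$$

The right side is negative definite when $K<4$.

For the second condition, polarisation gives

$$-\langle v,M\tilde Av\rangle\le\tfrac18\langle(I-2\tilde A)v,M(I-2\tilde A)v\rangle\le\tfrac18\|v\|^2.$$

Now argue as in (a), with $W=\|v\|^2$. ∎

### 5.3 Fast periodic inputs: Theorem 1(b)

The idea is to weight each AC by an exponential of its mean gate. Bars denote averages over a fixed time interval.

**Lemma 2.** *Let $\Gamma$ be nonnegative with $\|\Gamma\|\le1$, and let $A(t),B(t)$ be gates. Put $C=\overline{B\Gamma A}$ and $\Lambda=\operatorname{diag}(e^{2\bar\alpha_j/3})$. Then, for all $v$,*
$$-\langle\Gamma\Lambda^2v,Cv\rangle\le\tfrac1{16}\|\Lambda v\|^2.$$

*Proof.* Fix $i,j$ and write $c=\overline{\beta_i\alpha_j}$, $t=\bar\beta_i+\bar\alpha_j-1\in[-1,1]$ and $\xi=e^{2t/3}$. The pointwise bounds $(\alpha+\beta-1)^+\le\alpha\beta\le(\alpha+\beta)/2$ give

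$$4t^+\le4c\le2+2t.$$

From $e^h\ge1+h$ we get $\xi^2+\xi\ge2+2t$. For $t\le0$ we have $\xi^2-\xi\le0$. For $0\le t\le1$, convexity gives $\xi^2-\xi\le t(e^{4/3}-e^{2/3})\le4t$. Thus $\xi^2-\xi\le4c\le\xi^2+\xi$, which means that

$$\omega_{ij}:=\xi-4c/\xi\in[-1,1].$$

Let $\Lambda'=\operatorname{diag}(e^{2(\bar\beta_i-1)/3})$, $X=\Lambda'\Gamma\Lambda^2v$ and $Y=4\Lambda'^{-1}Cv$. Then $X-Y=(\omega_{ij}\Gamma_{ij})\Lambda v$. By (6),

$$
-\langle\Gamma\Lambda^2v,Cv\rangle=-\tfrac14\langle X,Y\rangle\le\tfrac1{16}\|X-Y\|^2\le\tfrac1{16}\|\Lambda v\|^2 .\qquad∎
$$

**Proof of (b).** Compare any response with a $T$-periodic response $(X,Y)$. The AC gates are then $\alpha_j(t,v_j(t))$, where

$$\alpha_j(t,\xi)=\frac{(Y_j(t)+\xi)^+-Y_j(t)^+}{\xi},\qquad \alpha_j(t,0)=0.$$

Let $\bar\alpha_j(\xi)$ be the mean over a period. We use a function of Lur'e–Postnikov type:

$$
\Phi(v)=\sum_j\int_0^{v_j}\phi_j(\xi)\,d\xi,\qquad \phi_j(\xi)=\xi\,e^{4\bar\alpha_j(\xi)/3}.
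$$

It satisfies $\frac12\|v\|^2\le\Phi\le2\|v\|^2$. The function $\xi\bar\alpha_j(\xi)$ is nondecreasing and 1-Lipschitz, so $|\xi\bar\alpha_j'|\le1$ almost everywhere. Hence $\phi_j$ is 9-Lipschitz.

Fix $t_0$ and put $v^0=v(t_0)$. Define gates

$$\hat\alpha_j(t)=\int_0^\infty re^{-r\sigma}\alpha_j(t-\sigma,v^0_j)\,d\sigma .$$

They are $T$-periodic, with means $\bar\alpha_j(v_j^0)$. Since $\xi\alpha_j(t,\xi)$ is 1-Lipschitz in $\xi$, on $[t_0,t_0+T]$ we have

$$\|v-v^0\|\le17mT,\qquad\|p-\hat Av^0\|\le17m(T+1/r).$$

In $\dot\Phi=\langle\phi(v),-v-KMp\rangle$, replace $v$ by $v^0$ and $p$ by $\hat Av^0$. The error is at most $C_1(T+1/r)m^2$, with $C_1$ an absolute constant. Now average over the interval and apply Lemma 2 to $\hat A$ and $B$, noting that $\phi(v^0)=\Lambda^2v^0$:

$$
\frac{\Phi(v(t_0+T))-\Phi(v^0)}T\le-\Big(1-\frac K{16}\Big)\|\Lambda v^0\|^2+C_1(T+1/r)m^2 .
$$

We have $\|\Lambda v^0\|^2\ge\Phi(v^0)/2$ and $m^2\le2\sup\Phi$. If $c_0\le1/16$ then $T\le1$, and taking the supremum over $t_0$ gives

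$$\frac{16-K}{32}\sup\Phi\le2C_1(T+1/r)\sup\Phi.$$

If also $c_0<1/(64C_1)$, this forces $m=0$. ∎

### 5.4 The chain and the case $\eta\le0$: Theorem 4

**(a)** On the chain, $\sum_{l\ne j}M_{lj}\le M_{jj}\le2$. Put $\mu=(r-1)/(2r)$, which is positive because $K>0$, and let $\xi=v-\mu p$. Equation (4) becomes

$$
\dot p=-rp+rA(\xi+\mu p),\qquad
\dot\xi=-(I+\mu rA)\xi+\big[\mu(r-1)I-\mu^2rA-kM\big]p.
$$

The diagonal entries of the bracket are at least $K_{\rm re}-2k\ge0$. Differentiate $W=\sum_j(|\xi_j|+\mu|p_j|)$. The off-diagonal entries of $M$ are absorbed by its diagonal, and the terms containing $A$ cancel. What remains is $\dot W\le-W$. Boundedness on $\mathbb R$ gives $W=0$.

**(b)** If $\eta\le0$, every response has $y\ge0$, so we may take $A=I$. After rescaling to $\kappa=1$, equation (4) gives

$$\big[(1+\partial_t)(1+\partial_t/r)+K/2\big]p=K(\tfrac12I-M)p .$$

The operator on the left has real negative characteristic roots. Its Green function is therefore nonnegative, with integral $1/(1+K/2)$. Hence $\sup\|p\|\le\frac{K/2}{1+K/2}\sup\|p\|$, so $p=0$ and $v=0$. ∎

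### 5.5 The extremal orbit of a pair

We use the worst-trajectory method for planar switched systems, which goes back to Pyatnitskiy (see Boscain, 2002; Margaliot, 2006). For one pair, after rescaling $u$, system (3) reads

$$
\dot u=-au-g\alpha v,\qquad\dot v=-bv+g\beta u,\qquad a=r,\quad b=1,\quad g^2=abK. \tag{7}
$$

Assume $K>K_{\rm re}$. Put $c=(a+b)/2$, $\omega=\sqrt{g^2-(a-b)^2/4}$ and $\lambda=c+i\omega$. Then $|\lambda|^2=ab(1+K)$ and $c/\omega=z$.

**The orbit.** In the first quadrant choose $\beta^*=1$. Choose $\alpha^*=0$ where $gu>bv$, and $\alpha^*=1$ elsewhere. The rotation $(u,v)\mapsto(v,-u)$ exchanges $(a,\alpha)$ with $(b,\beta)$, and we use it to define the gates in the other quadrants. On each arc $u\dot v-v\dot u>0$, so the orbit turns counterclockwise.

Starting from $(1,0)$, the orbit reaches the line $gu=bv$ at time $t_1=\ln(a/b)/(a-b)$, read as $1/a$ if $a=b$. There $u=e^{-at_1}$.

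On the next arc, $H=u^2+v^2+(a-b)uv/g$ satisfies $\dot H=-2cH$ and starts at $e^{-2at_1}|\lambda|^2/b^2$. With time counted from the start of this arc, $u$ is proportional to

$$e^{-ct}\big[\omega\cos\omega t-(|\lambda|^2/b-c)\sin\omega t\big].$$

It vanishes at the time $t_2$ given by $\omega t_2=\arg[\bar\lambda(\lambda-b)]\in(0,\pi)$. The quarter turn thus multiplies the radius by $|\lambda|b^{-1}e^{-at_1-ct_2}$.

The next quarter turn is obtained by exchanging $a$ and $b$; call its second duration $t_2'$. Since $(\lambda-a)(\lambda-b)=-g^2$,

$$\omega(t_2+t_2')=\pi-2\arg\lambda=2\arctan z.$$

A half turn therefore multiplies the radius by

$$
G=(1+K)\exp\Big(-\frac{r+1}{r-1}\ln r-2z\arctan z\Big).
$$

As $K$ runs over $(K_{\rm re},\infty)$, $G$ increases from 0 to $\infty$. It decreases with $r\ge1$, because $\frac{r+1}{r-1}\ln r$ increases and $z^{-2}=4r(1+K)/(r+1)^2-1$ decreases. So $K_0$ is well defined and increasing.

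At $r=22$ and $K=41$, the bound $\arctan z\le z$ shows that the right side of (2) is less than $3.72<\ln42$. Also $1+K_0(22)>22^{23/21}>29$. Hence

$$28<K_0(22)<41. \tag{8}$$

**A Lyapunov function at $K=K_0$.** At this gain the orbit closes. It is transverse to rays, and it is a $C^1$ curve because the one-sided velocities at each switch point in the same direction. Let $\mathcal N$ be the positively homogeneous function of degree one that equals 1 on it.

Let $(F_1,F_2)$ be the extremal velocity, so that $(F_2,-F_1)$ is an outward normal. For arbitrary gates, in the closed first quadrant, $\dot{\mathcal N}$ has the sign of

$$
F_2\dot u-F_1\dot v=g(\alpha^*-\alpha)\,v\,(gu-bv)-g(1-\beta)\,u\,(au+g\alpha^*v)\le0 .
$$

For $\alpha=\beta=0$ this expression equals $-g(au^2+b\alpha^*v^2)<0$. The other quadrants follow by symmetry. We have proved the following.

**Lemma 3.** *At $K=K_0(r)$, the function $\mathcal N$ is nonincreasing along every nonzero solution of (7). It decreases strictly while both gates vanish.*

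**Stability for $K<K_0$.** A smaller gain can be absorbed into $\beta$, so solutions are uniformly bounded whenever $K\le K_0(r)$. Multiplying a solution by $e^{\epsilon t}$ replaces $(a,b)$ by $(a-\epsilon,b-\epsilon)$. This does not decrease the ratio $a/b$, and if $K<K_0(r)$ and $\epsilon$ is small, the new gain is still below $K_0(r)$. Hence (7) is exponentially stable, uniformly in the gates, when $K<K_0(r)$. This proves the first assertion of Theorem 3.

### 5.6 From gates to stimuli

The stimulus reaches only the BCs, so we must show that it can also impose the gates of the ACs. From now on $\Gamma$ is symmetric, with one BC and one AC per site.

Let $J$ be the set of sites where $\Gamma\mathbf 1$ takes its maximum value $\Delta$. We assume that

$$\xi\longmapsto(\Gamma\xi)|_J\quad\text{is onto }\mathbb R^J. \tag{9}$$

This holds for the pair and for the matrix of Theorem 2(a), which are invertible. It also holds on the chain and the square lattice with $L\ge3$. There $J$ is the interior, and one solves for $\xi$ at the right-hand neighbour of each site, column by column.

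A **seed** on a set $Q$ of sites consists of $T$-periodic gates $A,B$, a $T$-periodic gate $D=\operatorname{diag}(\delta_i)$ with $0<\delta_i<1$, and a nonzero $T$-periodic pair $(u,v)$. For the restricted matrix $\Gamma_Q$, we require that:

1. $(u,v)$ solves (3) with gates $(A,DB)$;
2. system (3) is exponentially stable with gates $(A,B1_{u>0})$, and also with gates $(A,B1_{u<0})$.

The indicators act site by site. A seed for one gain gives a seed for every larger gain, by scaling $B$ down.

**Lemma 4.** *Assume $\eta>0$ and (9). Let $Q_1,\dots,Q_m\subset J$ be disjoint sets with no synapses between them, each carrying a seed of period $T$. Then some smooth $T$-periodic input has $2^m$ distinct stable $T$-periodic responses.*

The proof uses the standard ideas of chattering and dither (Zames and Shneydor, 1976).

*Proof. Step 1: an ideal system.* Set the gates $A,B$ to zero outside the $Q_l$. Extend each seed to the whole network by letting the other cells follow its outputs passively and periodically. The extension vanishes on the other $Q_l$.

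On each $Q_l$ define

$$
Z_i=\begin{cases}-(1-\delta_i)u_i,&u_i>0,\\-\delta_iu_i,&u_i<0,\\-1,&u_i=0,\end{cases}
$$

and put $Z_i=-1$ elsewhere. On $Q_l$ we then have $(Z_i+u_i)^+-Z_i^+=\delta_iu_i$. So for each $S\subset\{1,\dots,m\}$, the sum $(U^S,V^S)$ of the seeds in $S$ is a periodic solution of

$$
r^{-1}\dot U=-U-\Gamma AV,\qquad\dot V=-V+k\Gamma B\big[(Z+U)^+-Z^+\big]. \tag{10}
$$

On $Q_l$ the quantity $Z_i+U_i^S$ never vanishes. If $l\in S$, it is positive exactly when $u_i>0$. If $l\notin S$, it is positive exactly when $u_i<0$.

The linearisation therefore consists of the stable systems in condition 2, together with passive leaky cells. Its monodromy matrix $\mathcal M_S$ has spectral radius less than 1. The initial points $P_S=(U^S,V^S)(0)$ are distinct.

*Step 2: a reference trajectory.* Consider solutions of (3) with arbitrary gates and an added forcing of size at most 1, starting within distance 1 of some $P_S$. Let $R$ bound all their coordinates on $[0,T]$.

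Choose $\{0,1\}$-valued periodic gates $A^n,B^n$, zero outside the $Q_l$, that converge weak-* to $A,B$. For each $n$, choose smooth periodic $\tilde X,\tilde Y$ such that, outside a set of times of measure $1/n$ per period:

- $\tilde Y_j\ge2R$ if $\alpha_j^n=1$, and $\tilde Y_j\le-2R$ otherwise;
- $|\tilde X_i-Z_i|\le1/n$ if $\beta_i^n=1$, and $\tilde X_i\le-R$ otherwise.

By (9), there is a smooth periodic $\xi'$ with $k\Gamma\xi'=\dot{\tilde Y}+\tilde Y$ on $J$. For $h>0$ put

$$\xi=\frac{\eta}{k\Delta}\mathbf 1+h\xi'.$$

Let $y^0$ be the periodic solution of $\dot y=-y+k\Gamma\xi-\eta\mathbf 1$. On $J$ it equals $h\tilde Y$. Off $J$ it tends uniformly to negative constants as $h\to0$. Since $\eta>0$, we can fix $h$ so small that $y_j^0\le-2Rh$ off $J$, and $\xi_i>h\tilde X_i^+$ everywhere.

Cut the period into $\nu$ equal intervals. On each, add to $h\tilde X_i$ a smooth nonnegative bump supported in the first $1/n$ of the interval. Choose its height, by the intermediate value theorem, so that the resulting function $X_i$ satisfies $\int X_i^+=\int\xi_i$ on that interval.

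The primitive of $X^+-\xi$ is then uniformly $O(1/\nu)$. Let $Y$ be the periodic solution of

$$\dot Y=-Y+k\Gamma X^+-\eta\mathbf 1.$$

Integration by parts shows that $Y\to y^0$ uniformly as $\nu\to\infty$. Fix $\nu$ so that each coordinate of $Y-y^0$ is at most $Rh$ in absolute value. Finally, choose a smooth periodic input $f^n$ within $h/n$ of $r^{-1}\dot X+X+\Gamma Y^+$.

*Step 3: persistence.* Write the solutions of (1) with input $f^n$ as $(X+hU,\,Y+hV)$. Those with $(U,V)(0)$ within distance 1 of some $P_S$ obey the bound $R$. Outside a set of times of measure $O(1/n)$, they satisfy

$$
r^{-1}\dot U=-U-\Gamma A^nV+O(1/n),\qquad
\dot V=-V+k\Gamma B^n\big[(\tilde X+U)^+-\tilde X^+\big].
$$

Their derivatives are bounded uniformly in $n$ at all times. If their initial points converge, the Arzelà–Ascoli theorem and weak-* convergence show that they converge uniformly to the corresponding solution of (10).

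Now take two sequences of such solutions whose initial points both tend to $P_S$. Their difference solves (3). Because $Z_i+U_i^S\ne0$ on the $Q_l$, its gates converge weak-* to those of the linearisation in Step 1. Its transition matrix over one period therefore tends to $\mathcal M_S$.

Choose a norm in which $\|\mathcal M_S\|<\gamma<1$. On some fixed small ball around $P_S$, the period map is $\gamma$-Lipschitz for all large $n$. Otherwise, shrinking the ball would produce two sequences that contradict the previous paragraph.

The period map moves $P_S$ by $o(1)$, so for large $n$ it is a contraction of this ball into itself. Taking the $2^m$ balls disjoint completes the proof. ∎

**RGC voltages.** For two of these responses, the difference of $(x^+,y^+)/h$ converges weakly to

$$\big(DB(U^S-U^{S'}),\ A(V^S-V^{S'})\big).$$

Each seed constructed below has a site and a time interval on which $\beta_iu_i\ne0$ and $\alpha_i=0$. There the BC and AC contributions cannot cancel. A Gaussian pooling matrix on distinct sites is invertible, so for large $n$ the RGC inputs differ. Hence the RGC voltages differ too.

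### 5.7 Uniform seeds: end of the proof of Theorem 3

Let $K>K_0(r)$. Take for $Q$ the single site, or an interval or square large enough that the top eigenvalue $\kappa_Q$ of $\Gamma_Q$ satisfies $k\kappa_Q^2>K_0$. Let $\psi>0$ be the corresponding eigenvector.

Let $(u^*,v^*)$ be the closed orbit of Section 5.5, written in the variables of (3) with $\Gamma=1$. For $\delta<1$ close to 1, set

$$
u=\kappa_Qu^*\psi,\quad v=v^*\psi,\quad A=\alpha^*I,\quad B=\frac{K_0}{\delta k\kappa_Q^2}\,\beta^*I,\quad D=\delta I .
$$

Condition 1 holds by substitution.

For condition 2, diagonalise $\Gamma_Q$. A zero eigenvalue gives pure decay. An eigenvalue $\gamma\ne0$ gives the pair at gain $K_0$, with coefficients

$$\alpha^*\qquad\text{and}\qquad\frac{\gamma^2}{\delta\kappa_Q^2}\,\beta^*1_{\pm u^*>0}.$$

At $\delta=1$ these lie in $[0,1]$. They vanish together on the first arc of the third quadrant for the sign $+$, and on the first arc of the first quadrant for the sign $-$. By Lemma 3 and compactness, the monodromy contracts $\mathcal N$ by a factor less than 1. Its spectral radius stays below 1 for $\delta$ near 1.

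This gives a seed on $Q$. The interior of a large chain or square lattice contains a number of separated translates of $Q$ proportional to $N$. Lemma 4 finishes the proof. ∎

### 5.8 Grating seeds: Theorem 2

In both cases $K=16k$. Put $P=T/2=\sqrt{3/r}$, so that the hypothesis reads $k(1-P)^2>1$. Since $(1-P)^{-2}<3$ for $r\ge22$, and seeds persist at larger gains, we may assume $k\le3$.

**Geometry.** We need a partition $Q=Q_+\cup Q_-$ and a splitting $\Gamma_Q=\Gamma_0+\Pi$. The symmetric nonnegative matrix $\Gamma_0$ must preserve the two classes, with $\|\Gamma_0\|\le3$. The matrix $\Pi$ must be a perfect matching between the classes. We also need a vector $\psi>0$ such that

$$
\Gamma_0\Pi\psi=\mu\psi,\qquad\Gamma_Q\psi\le6\,\Pi\psi, \tag{11}
$$

with $\mu$ as close to 3 as we wish.

For part (a), take $\Gamma_0=3I$, $\psi=\mathbf 1$ and $\mu=3$.

For part (b), let $\ell$ be even and $Q=\{1,\dots,\ell\}\times\{1,\dots,\ell+2\}$. Let $Q_+$ consist of the columns congruent to 0 or 1 modulo 4. Then $\Pi$ matches the columns $(1,2),(3,4),\dots$, and $\Gamma_0$ has degree at most 3. Put

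$$\vartheta=\frac{\pi}{\ell+3},\qquad s_n=\sin((n+1)\vartheta),\qquad\psi(n,n')=s_n\sin(n'\vartheta).$$

Note that $s_{-1}=s_{\ell+2}=0$. The identity

$$2\cos\vartheta\;s_{n\pm1}+s_{n\mp2}=(1+2\cos2\vartheta)\,s_n,$$

with upper signs for odd $n$ and lower signs for even $n$, gives the first relation in (11) with $\mu=1+2\cos2\vartheta$. For the second, $\Gamma_Q\psi\le4\psi$. Moreover, neighbouring values among $s_1,\dots,s_\ell$ have ratio at most $3/2$, because $\sin t/t$ decreases on $(0,\pi)$ and $s_n=s_{\ell+1-n}$.

**The periodic solution.** Let $\psi_\pm$ be the restrictions of $\psi$ to $Q_\pm$, and let $\chi(t)=(1-7e^{-rt})^+$. We prescribe the $T$-periodic outputs $w$ of the ACs and $q$ of the BCs:

$$
(w,q)=\begin{cases}\big(-\psi_-,\ \chi(t)\,\Pi\psi_-\big),&0\le t<P,\\[2pt] \big(\psi_+,\ -\chi(t-P)\,\Pi\psi_+\big),&P\le t<2P.\end{cases}
$$

Let $u,v$ be the periodic solutions of

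$$r^{-1}\dot u=-u-\Gamma_Qw,\qquad\dot v=-v+k\Gamma_Qq.$$

We must write $q=DBu$ and $w=Av$ with admissible gates. It is enough to treat $Q_+$, because $Q_-$ is the same after a sign change and a shift by $P$.

On $Q_+$, the forcing of $u$ is $\Pi\psi$ in the first half period and $-\Gamma_0\psi$ in the second. So $u(0)\ge-\Gamma_0\psi$, and during the first half

$$u(t)\ge\Pi\psi-e^{-rt}\Gamma_Q\psi\ge(1-6e^{-rt})\,\Pi\psi .$$

Thus $0<q_i<u_i$ wherever $q_i\ne0$. At those times take $\beta_i=1$ and $\delta_i=q_i/u_i$. At other times take $\beta_i=0$ and $\delta_i=1/2$. The gate $\beta_i=\beta_+(t)$ is the same at every site of $Q_+$.

On $Q_+$, the forcing of $v$ is $k\mu\chi(t)\psi$ in the first half and $-k\chi(t-P)\psi$ in the second. Hence $v=\nu(t)\psi$ there, for a scalar function $\nu$. With $\rho=e^{-P}$, periodicity gives

$$
\nu(2P)=k\,\frac{\mu\rho-1}{1-\rho^2}\int_0^Pe^{t-P}\chi(t)\,dt .
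$$

We have $\int_0^P(1-\chi)\le(1+\ln7)/r<3/r=P^2$. Both $e^{t-P}$ and $\chi$ are nondecreasing, so Chebyshev's integral inequality bounds the integral in $\nu(2P)$ below by $(1-\rho)(1-P)$. Also

$$\frac{3\rho-1}{1+\rho}=1-2\tanh(P/2)\ge1-P.$$

Since $k(1-P)^2>1$, it follows that $\nu(2P)>1$ when $\mu$ is close enough to 3. This fixes $\ell$.

On the second half period $e^t\nu$ is nonincreasing, so $\nu>1$ throughout that half. Take $\alpha_+=1/\nu$ there, and $\alpha_+=0$ in the first half. The gates $\alpha_-,\beta_-$ on $Q_-$ are the shifts of $\alpha_+,\beta_+$ by $P$. Condition 1 now holds.

**Stability.** The gate $B1_{u>0}$ equals $\beta_+$ on $Q_+$ and zero on $Q_-$. Let $(U,V)$ solve the corresponding system (3), and put $\xi=\Pi V_-$ and $E=V_+-\Gamma_0\xi$. Then

$$
\dot E=-E,\qquad\dot\xi=-\xi+k\beta_+U_+,
$$
$$
r^{-1}\dot U_+=-U_+-(\alpha_+\Gamma_0^2+\alpha_-I)\,\xi-\alpha_+\Gamma_0E,
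$$

and $U_-$ follows passively.

Diagonalise $\Gamma_0$ on $Q_+$. Since $\alpha_+\alpha_-=0$ and $\|\Gamma_0\|\le3$, the coefficient of $\xi$ in each mode lies in $[0,9]$. Apart from the decaying forcing by $E$, each mode is therefore a gated pair of gain $9k$.

By (8), $9k\le27<K_0(r)$, so Section 5.5 shows that each mode is exponentially stable. The same argument applies to $B1_{u<0}$, with the two classes exchanged. Condition 2 holds.

Lemma 4 now gives part (a). For part (b), the interior of the lattice contains $\lfloor(L-1)/(\ell+3)\rfloor^2$ translates of $Q$ separated by empty rows and columns, and Lemma 4 applies to them. ∎

## References

Alonso, J. M. and Ortega, R. (1995). Global asymptotic stability of a forced Newtonian system with dissipation. *J. Math. Anal. Appl.*, 196:965–986.

Boscain, U. (2002). Stability of planar switched systems: the linear single input case. *SIAM J. Control Optim.*, 41:89–112.

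Cessac, B. (2022). Retinal processing: insights from mathematical modelling. arXiv:2201.06795.

Crevier, D. W. and Meister, M. (1998). Synchronous period-doubling in flicker vision of salamander and man. *J. Neurophysiol.*, 79:1869–1878.

Forti, M. and Tesi, A. (1995). New conditions for global stability of neural networks with application to linear and quadratic programming problems. *IEEE Trans. Circuits Syst. I*, 42:354–366.

Gokhale, A., Proskurnikov, A. V., Kawano, Y. and Bullo, F. (2026). A nonlinear separation principle via contraction theory: applications to neural networks, control, and learning. arXiv:2604.15238.

Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148.

Kartsaki, E., Hilgen, G., Sernagor, E. and Cessac, B. (2024). How does the inner retinal network shape the ganglion cells receptive field: a computational study. arXiv:2401.04400.

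Kozachkov, L., Ennis, M. and Slotine, J.-J. (2022). RNNs of RNNs: recursive construction of stable assemblies of recurrent neural networks. *NeurIPS*. arXiv:2106.08928.

Lazer, A. C. and McKenna, P. J. (1990). Large-amplitude periodic oscillations in suspension bridges: some new connections with nonlinear analysis. *SIAM Review*, 32:537–578.

Margaliot, M. (2006). Stability analysis of switched systems using variational principles: an introduction. *Automatica*, 42:2059–2077.

Sontag, E. D. (2006). Passivity gains and the "secant condition" for stability. *Systems Control Lett.*, 55:177–183.

Souihel, S. and Cessac, B. (2021). On the potential role of lateral connectivity in retinal anticipation. *J. Math. Neurosci.*, 11:3. arXiv:2009.02081.

Zames, G. and Shneydor, N. A. (1976). Dither in nonlinear systems. *IEEE Trans. Automat. Control*, 21:660–667.
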